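# The Worst-Case Cost of Smoothness in Methods of Multipliers for Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eckstein and Ferris showed that a suitable Bregman kernel makes the subproblems of the method of multipliers, and of its proximal version, differentiable. This paper determines what such smoothing costs in iterations. We consider exact iterations with a constant penalty and measure the natural residual in the maximum norm. The worst case is taken over monotone problems of all dimensions, started within unit Bregman distance of a solution. Kernels are assumed to be infinitely differentiable, with positive second derivative, away from the origin. For the kernel $|y|^q/q$ with $1<q<2$, reaching residual $\epsilon$ takes $\Theta(\epsilon^{-q/(q-1)})$ iterations of the dual method and $\Theta(\epsilon^{-4/q})$ iterations of the primal-dual method with a Euclidean primal term. For the cubic augmented Lagrangian, these exponents are $3$ and $8/3$. The classical bound $O(\epsilon^{-2})$ holds exactly when the second derivative of the kernel is bounded, so no smoothing kernel attains it. Finally, the last iterate has a dimension-free convergence rate, however slow, only if the kernel is quadratic. For the dual method, all the lower bounds hold for linear complementarity problems with skew-symmetric matrices.

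## 1 Introduction

Let $F:\Re^n\to\Re^n$ be continuous and *monotone*, that is, $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'$. We consider the *nonlinear complementarity problem* of finding $x$ such that

$$x\ge0\qquad F(x)\ge0\qquad\langle x,F(x)\rangle=0.\tag{1}$$

The accuracy of a point $x$ is commonly measured by its *natural residual* $\min(x,F(x))$, which vanishes exactly at the solutions.

The classical method of multipliers and proximal method of multipliers [9, 18] reduce (1) to a sequence of nonsmooth equations. Both are instances of the proximal point algorithm. With a constant penalty, their residual after $k$ iterations is therefore $O(k^{-1/2})$, whatever the dimension or the Lipschitz constant of $F$ [2]. This order is sharp for the proximal point algorithm [10].

Eckstein and Ferris [8], building on [7, 13], replaced the quadratic kernel behind these methods by a kernel $h$ whose second derivative tends to infinity at the origin. The subproblems then become differentiable whenever $F$ is, and the methods still converge with a bounded penalty. They gave a *dual* and a *primal-dual* method, and implemented the latter with $h(y)=|y|^q/q$ and $q=3/2$. They proved no rate of convergence.

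We ask whether their theorems can be strengthened to include the classical guarantee, and show that they cannot, for any smoothing kernel in the class of Section 2.1. Throughout, the penalty is constant, the subproblems are solved exactly, the initial Bregman distance is bounded, and the dimension is unrestricted. For power kernels, the worst-case number of iterations needed to reach residual $\epsilon$ in the maximum norm has the following exact order. The last two rows are new.

| Kernel | Dual method | Primal-dual method |
|---|---|---|
| classical, $q=2$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| $1<q<2$ | $\epsilon^{-q/(q-1)}$ | $\epsilon^{-4/q}$ |
| $q=3/2$ | $\epsilon^{-3}$ | $\epsilon^{-8/3}$ |

For general kernels, we prove that the bound $O(\epsilon^{-2})$ holds if and only if $h''$ is bounded. We also prove that every nonquadratic kernel allows a residual of fixed size to occur at an arbitrarily late iteration.

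Earlier rate results for nonquadratic multiplier methods mainly give upper bounds for convex programs, where a dual objective function is available [4, 14, 17, 21]. Local rates of Bregman methods for variational inequalities are studied in [1]. Lower bounds for Bregman methods in convex minimization appear in [6], where the kernel is chosen together with the objective, and in [5], for logarithmic barriers.

The closest precedent for our last-iterate result is [3]. That paper shows that optimistic multiplicative weights, and related methods that do not forget past gradients, can converge arbitrarily slowly on $2\times2$ games. Its examples exploit the boundary of the simplex. Ours use a different mechanism: the multipliers can stay in an arbitrarily short interval on which the kernel is smooth and strongly convex.

Like the performance estimation literature [10, 19], we prescribe the iterates first and interpolate a monotone operator afterwards. Our choices of iterates borrow three ideas from fluid mechanics: the persistence of shocks under a convex flux [15], the Kármán–Howarth relation between second and third order correlations [11], and the transfer of energy to ever faster scales [20]. No results from that field are needed.

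Section 2 states the methods and develops the interpolation framework. Section 3 finds the exact complexity for power kernels, and Section 4 treats general kernels. Section 5 describes the limits of the results.

## 2 A Framework for Worst-Case Analysis

We write $\|\cdot\|$ for the Euclidean or Hilbert norm, and apply scalar functions to vectors componentwise. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the kernel and on choices already fixed, but never on the dimension, the number of iterations, or $\epsilon$.

### 2.1 The Methods and Their Residuals

A *kernel* is a continuously differentiable function $h:[0,\infty)\to\Re$ satisfying the following conditions:

K1. $h'(0)=0$, and $h'(\lambda)\to\infty$ as $\lambda\to\infty$.

K2. On $(0,\infty)$, $h$ is infinitely differentiable and $h''>0$.

Let $\psi=(h')^{-1}$. The Bregman distance $D(\lambda,\lambda')=h(\lambda)-h(\lambda')-h'(\lambda')(\lambda-\lambda')$ satisfies

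$$D(\psi(b),\psi(a))=\int_a^b(u-a)\psi'(u)\,du\le(\psi(b)-\psi(a))(b-a).\tag{2}$$

For vectors, $D$ is summed over the components.

Fix $\sigma\in\{0,1\}$. Starting from $x^0\in\Re^n$ and $w^0\ge0$, with $\lambda^0=\psi(w^0)$, we consider the recursion

$$F(x^k)+\sigma(x^k-x^{k-1})=\lambda^k,\qquad\lambda^k=\psi(w^k),\qquad w^k=\max(w^{k-1}-x^k,0).\tag{3}$$

For $\sigma=0$, this is the dual method [8, (41)-(42)]. For $\sigma=1$, it is the primal-dual method [8, (50)-(51)] with primal kernel $\frac12\|x\|^2$. The multiplier of [8] is $y=-\lambda$, and its dual Bregman function is $\sum_ih(|y_i|)$. We have set the penalty to $1$; any other constant value is equivalent after rescaling.

The penalty term in (3) is differentiable only if $\psi'(0)=0$, which forces $h''$ to be unbounded. The classical methods have $h(\lambda)=\lambda^2/2$.

A *run* consists of a monotone problem (1) in some dimension, a solution $x^*$, and iterates satisfying (3) for $k=1,\ldots,N$. With $\lambda^*=F(x^*)$, its initial distance and residuals are

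$$E=\frac\sigma2\|x^*-x^0\|^2+D(\lambda^*,\lambda^0),\qquad r_k=\|\min(x^k,F(x^k))\|_\infty.$$

Let $\mathcal N_\sigma(\epsilon)$ be the supremum of $N$ over runs with $E\le1$ and $r_1,\ldots,r_N>\epsilon$. Replacing the bound on $E$ by another positive number changes only the constants below.

The following estimates are standard [4, 7].

**Proposition 1** *Let $d_k=\frac\sigma2\|x^k-x^{k-1}\|^2+D(\lambda^k,\lambda^{k-1})$. Every run satisfies*

$$\sum_{k=1}^Nd_k\le E,\qquad r_k\le\max\left(\|w^k-w^{k-1}\|_\infty,\ \sigma\|x^k-x^{k-1}\|_\infty\right).\tag{4}$$

**Proof.** Write $x^k=w^{k-1}-w^k+u^k$, where $u^k=\max(x^k-w^{k-1},0)$. Then $\min(u^k,\lambda^k)=0$, which gives the bound on $r_k$. It also gives $\langle u^k-x^*,\lambda^k-\lambda^*\rangle\le0$. Subtracting this from $\langle x^k-x^*,F(x^k)-\lambda^*\rangle\ge0$, we obtain

$$\langle w^{k-1}-w^k,\lambda^k-\lambda^*\rangle+\sigma\langle x^{k-1}-x^k,x^k-x^*\rangle\ge0.$$

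The left-hand side equals $E_{k-1}-E_k-d_k$, where $E_k=\frac\sigma2\|x^*-x^k\|^2+D(\lambda^*,\lambda^k)$. Now sum over $k$. $\square$

### 2.2 Complementarity Problems with Prescribed Iterates

A *block* is a list of vectors $w^{-1},w^0,\ldots,w^N,w^*$ with positive components, indexed by a finite or countable set. Given a block, define

$$x^k=w^{k-1}-w^k,\qquad f^k=\psi(w^k)-\sigma(x^k-x^{k-1}),\qquad x^*=0,\qquad f^*=\psi(w^*).$$

For distinct $k,l\in\{1,\ldots,N,*\}$, the *slack* of the block is

$$m_{kl}=\langle x^k-x^l,f^k-f^l\rangle.$$

Its *cost* is $\frac\sigma2\|x^0\|^2+D(\psi(w^*),\psi(w^0))$. All such sums will converge absolutely. When blocks are joined on disjoint sets of coordinates, their slacks and costs add. One block can therefore make up for negative slack in another.

**Proposition 2** *Suppose a block has cost at most $E_0$ and all its slacks are positive. Given finitely many of its coordinates, there is a run with $E\le E_0$ whose iterates $x^1,\ldots,x^N$ agree with those of the block in these coordinates. The function $F$ can be taken infinitely differentiable, Lipschitz continuous, and strongly monotone.*

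**Proof.** Keep a finite set of coordinates that includes the given ones and is large enough for all slacks to remain positive. The cost does not increase.

For small $\eta>0$, the vectors $g^k=f^k-2\eta x^k$ satisfy $\langle x^k-x^l,g^k-g^l\rangle\ge\eta\|g^k-g^l\|^2$. Hence $x^k\mapsto x^k-2\eta g^k$ is nonexpansive. By Kirszbraun's theorem [12], it extends to a nonexpansive map $T$ of the whole space. As in [16], $G=(I-T)/(2\eta)$ is then monotone and Lipschitz, with $G(x^k)=g^k$.

Mollifying $G$ gives smooth monotone Lipschitz maps $G_s$ that converge uniformly to $G$ as $s\to0$. The points $x^k$ are distinct, so we may fix smooth compactly supported functions $\chi_k$ equal to $1$ at $x^k$ and $0$ at the other points. Set

$$F(x)=2\eta x+G_s(x)+\sum_k\chi_k(x)\left(g^k-G_s(x^k)\right).$$

For small $s$, the last sum has Lipschitz constant at most $\eta$, so $F$ is strongly monotone. Since $F(x^k)=f^k$, the recursion (3) holds. Since $F(0)=f^*>0$, the origin solves (1). $\square$

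Such an $F$ meets the hypotheses of the convergence theorems for both methods in [8], and makes each subproblem uniquely solvable. For the dual method, the nonlinearity of $F$ can be traded for additional constraints.

**Proposition 3** *If $\sigma=0$, then in Proposition 2 one may instead take $F(x)=Mx+b$ with $M^\top=-M$. The given coordinates of the iterates do not depend on which subproblem solutions are selected.*

**Proof.** Truncate the block as before. For each $j=1,\ldots,N$, add a coordinate in which $w_j^j=\delta$ and $x_j^j=-\delta$. Let $w_j^k=0$ for all other $k$, including $0$ and $*$, and put $f_j^k=\psi(w_j^k)$ and

$$x_j^k=\frac{m_{jk}}{2\psi(\delta)}-\delta\quad(k\ne j,*),\qquad x_j^*=\frac{m_{j*}}{\psi(\delta)}-\delta.$$

For small $\delta>0$, these numbers are at least $\delta$. The new coordinates then obey the update for $w$ in (3), preserve the complementarity of $x^*$ and $f^*$, and add nothing to $E$. They contribute exactly $-m_{kl}$ to each slack, so all slacks are now zero.

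Add $N$ further coordinates in which $w$, $f$ and $x^*$ vanish and $x^k$ is the $k$th unit vector. Let $X$ and $Y$ have columns $x^k-x^*$ and $f^k-f^*$. Then $X$ has a left inverse $X^+$, and $X^\top Y$ is skew-symmetric because the slacks vanish. The matrix

$$M=YX^+-(YX^+)^\top-(X^+)^\top X^\top YX^+$$

is skew-symmetric and satisfies $MX=Y$. Take $b=f^*-Mx^*$.

Finally, suppose $x$ and $x'$ solve the same subproblem, with multipliers $\lambda$ and $\lambda'$. Monotonicity gives $\sum_i(x_i-x_i')(\lambda_i-\lambda_i')\ge0$, while (3) makes every term nonpositive. Thus $\lambda=\lambda'$, and $x_i=x_i'$ wherever $\lambda_i>0$. This includes all the original coordinates. $\square$

The resulting problem is the self-dual linear program $\min\{\langle b,x\rangle\mid Mx+b\ge0,\ x\ge0\}$. All our lower bounds exhibit a block with negative components $x_i^k$ and use $r_k\ge-x_i^k$. They therefore hold for both kinds of problem just described.

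We will use three elementary facts. Write $\rho(\ell)=\min(|\ell|,1)$. First, if a curve $e$ and its derivative are bounded by $C$ on an interval, in any norm, then on that interval

$$\|e(s)-e(t)\|\le2C\rho(s-t).\tag{5}$$

Second,

$$\|a\|=\|b\|\quad\Longrightarrow\quad\langle a,a-b\rangle=\tfrac12\|a-b\|^2.\tag{6}$$

Third, let $g$ be a Schwartz function whose Fourier transform is supported in $(-2\pi\nu,2\pi\nu)$. The Poisson summation formula gives

$$\sum_{i\in\mathbb Z}g(t-i/\nu)=\nu\int g\qquad\forall\,t\in\Re.\tag{7}$$

To treat all pairs together, we set $|k-*|=\infty$ and $\rho(\infty)=1$.

## 3 Exact Complexity for Power Kernels

In this section, $h(\lambda)=\lambda^q/q$ with $1<q<2$. Thus $\psi(w)=w^{p-1}$, where $p=q/(q-1)>2$.

### 3.1 Upper Bounds

Restricting the integral in (2) to the third quarter of the interval from $\min(a,b)$ to $\max(a,b)$ gives

$$D(\psi(b),\psi(a))\ge c\max(a,b)^{p-2}(a-b)^2\ge c|a-b|^p.\tag{8}$$

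The bound for the dual method is a routine consequence. In the primal-dual method, a large residual forces progress over a whole window of iterations.

**Proposition 4** *Let $0<\epsilon\le1$. In a run with $E\le1$, the number of indices with $r_k>\epsilon$ is at most $C\epsilon^{-p}$ if $\sigma=0$, and at most $C\epsilon^{-4/q}$ if $\sigma=1$.*

**Proof.** If $\sigma=0$ and $r_k>\epsilon$, then (4) and (8) give $d_k\ge c\epsilon^p$. This proves the first bound.

Let $\sigma=1$ and $\tau=\lceil\epsilon^{-(p-2)/p}\rceil$. We claim that if $\tau<k\le N-\tau$ and $r_k>\epsilon$, then

$$\sum_{|j-k|\le\tau}d_j\ge c\epsilon^2/\tau.\tag{9}$$

If $\|x^j-x^k\|_\infty>\epsilon/2$ for some $j$ in this window, (9) follows from the Cauchy–Schwarz inequality. Otherwise, (4) gives a coordinate $i$ with $|w_i^k-w_i^{k-1}|>\epsilon$.

If $w_i$ increased, then $x_i^k<-\epsilon$. Hence $x_i^j<-\epsilon/2$ throughout the window, and $w_i$ increases by at least $\epsilon/2$ in each of the next $\tau$ iterations.

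If $w_i$ decreased, then $x_i^k>\epsilon$ and $w_i^{k-1}>0$. Whenever $w_i^j>0$, we have $w_i^{j-1}=w_i^j+x_i^j$. By backward induction, $w_i$ decreased by at least $\epsilon/2$ in each of the preceding $\tau$ iterations.

In both cases, (8) bounds the sum in (9) from below by

$$c\sum_{t=1}^\tau(t\epsilon)^{p-2}\epsilon^2\ge c\epsilon^p\tau^{p-1}\ge c\epsilon^2/\tau.$$

Each $d_j$ lies in at most $2\tau+1$ windows. The number of indices is therefore at most $2\tau+C\tau^2/\epsilon^2\le C\epsilon^{-4/q}$. $\square$

### 3.2 Lower Bound for the Dual Method

Our first block is a front that moves through the coordinates, raising each $w_i$ from $\delta$ to $2\delta$ in about $\tau$ iterations. The strict convexity of $\psi$ gives it positive slack.

**Proposition 5** *There are constants $\gamma,C,\tau_0>0$ such that, for all $\delta>0$, $\tau\ge\tau_0$ and $N$, some block has the following properties:*

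*(i) $m_{kl}\ge\left(\gamma\delta^p/\tau-C\sigma\delta^2/\tau^4\right)\rho(|k-l|/\tau)^2$ for all pairs.*

*(ii) Its cost is at most $C\delta^p(1+N/\tau)+C\sigma\delta^2/\tau^2$.*

*(iii) Each $x^k$ has a component at most $-\gamma\delta/\tau$.*

**Proof.** Fix a Schwartz function $\phi\ge0$ that has integral $1$, is positive on $[-2,2]$, and has a compactly supported Fourier transform. One is obtained by squaring, dilating and normalizing a real function with a smooth compactly supported transform. Put

$$\Phi(s)=1+\int_{-\infty}^s\phi,\qquad U_i(s)=\Phi(s-i/\nu),\quad i\in\mathbb Z.$$

We first show that, for a large enough integer $\nu$,

$$-\langle U'(s)-U'(t),\psi(U(s))-\psi(U(t))\rangle\ge\rho(s-t)^2.\tag{10}$$

Let $\ell=s-t>0$, $a(u)=\Phi(u)$ and $b(u)=\Phi(u+\ell)$. The left-hand side is $\sum_ig(t-i/\nu)$, where $g=-(b'-a')(\psi(b)-\psi(a))$. This sum differs from $\nu\int g$ by at most $\int|g'|$. We have $\int|g'|\le C\rho(\ell)^2$, with $C$ independent of $\nu$, by bounding the first factor and its derivative in $L^1$, and the second factor and its derivative in $L^\infty$.

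Let $H(u)=\int_{a(u)}^{b(u)}(\psi(v)-\psi(a(u)))\,dv$. Then

$$g=-H'+\left[\psi(b)-\psi(a)-\psi'(a)(b-a)\right]a'.$$

The function $H$ vanishes at $\pm\infty$, and $\psi''\ge c$ on $[1,2]$. Hence

$$\int g\ge c\int_0^1(b-a)^2\phi\ge c\rho(\ell)^2,$$

which proves (10) for large $\nu$. Fix such a $\nu$, large enough also for (7) to apply to products of two translates of $\phi$.

Now define

$$w^k=\delta U(k/\tau),\qquad w^*=\delta U(N/\tau+1).$$

Then $x^k=-(\delta/\tau)V(k/\tau)$, where $V(s)$ is the average of $U'$ over $[s-1/\tau,s]$. All derivatives of $U$ of positive order are bounded in $\ell^1$. Thus $V-U'$ and its derivative have $\ell^1$ norm at most $C/\tau$. For $k,l\ne*$, (5) and (10) give

$$\langle x^k-x^l,\psi(w^k)-\psi(w^l)\rangle\ge\frac{\delta^p}\tau\left(1-\frac C\tau\right)\rho(|k-l|/\tau)^2.$$

For $l=*$, every term of the corresponding inner product is nonnegative. A coordinate with $k/\tau-i/\nu\in[0,1]$ has $V_i(k/\tau)\ge c$ and $w_i^*-w_i^k\ge c\delta$. It contributes at least $c\delta^p/\tau$, and it also proves (iii).

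By (7), $\langle V(s),V(t)\rangle$ depends only on $s-t$. Therefore $\|x^k-x^l\|=\|x^{k-1}-x^{l-1}\|$ and $\|x^k\|=\|x^{k-1}\|$. By (6) and (5), the remaining part of $m_{kl}$ is

$$-\frac\sigma2\left\|(x^k-x^{k-1})-(x^l-x^{l-1})\right\|^2\ge-C\sigma\frac{\delta^2}{\tau^4}\rho(|k-l|/\tau)^2,$$

where the terms in $l$ are omitted if $l=*$. This proves (i) for large $\tau_0$.

Finally, $\|w^*-w^0\|_1\le C\delta(1+N/\tau)$ and $\|x^0\|\le C\delta/\tau$. Together with (2), these give (ii). $\square$

**Theorem 1** *For the kernel $\lambda^q/q$ with $1<q<2$, the dual method has $\mathcal N_0(\epsilon)=\Theta(\epsilon^{-q/(q-1)})$ as $\epsilon\to0$.*

**Proof.** Proposition 4 gives the upper bound. In Proposition 5, take $\tau=\tau_0$ and $\delta=2\tau_0\epsilon/\gamma$. All slacks are positive, and each $x^k$ has a component at most $-2\epsilon$. For small $\epsilon$, the cost is at most $1$ when $N=\lfloor c\epsilon^{-p}\rfloor$. Apply Proposition 2 or 3. $\square$

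### 3.3 Lower Bound for the Primal-Dual Method

For the primal-dual method, we join the front to a few coordinates that oscillate without damping. These produce the residual, while the front supplies the slack that they lack.

**Theorem 2** *For the kernel $\lambda^q/q$ with $1<q<2$, the primal-dual method has $\mathcal N_1(\epsilon)=\Theta(\epsilon^{-4/q})$ as $\epsilon\to0$.*

**Proof.** Only the lower bound remains. For large $\tau$, set

$$a=\tau^{-2/(p-2)},\qquad\mu=a^2/\tau^4=(a/\tau)^{4/q}.$$

The potential $Y^p/p-Y$ has a nondegenerate minimum at $1$. Hence the equation $Y''=1-Y^{p-1}$ has a nonconstant periodic solution with values in $[1/2,2]$. Fix finitely many phases $s_i$ such that, for every $s$, some $Y'(s+s_i)$ is at least a fixed positive constant. Consider the block

$$w_i^k=aY(k/\tau+s_i),\qquad w_i^*=a.$$

For large $\tau$, each $x^k$ has a component at most $-c_1a/\tau$, where $c_1>0$ is constant. The cost tends to zero as $\tau\to\infty$.

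Since $a^{p-1}=a/\tau^2$, the differential equation gives $f_i^k-f_i^*=a\tau^{-2}e(k/\tau+s_i)$, where

$$e(s)=\tau^2\left(Y(s)-2Y(s-1/\tau)+Y(s-2/\tau)\right)-Y''(s).$$

Both $e$ and $e'$ are bounded by $C/\tau$. By (5), the slacks of this block satisfy

$$|m_{kl}|\le C\,\frac a\tau\cdot\frac a{\tau^3}\,\rho(|k-l|/\tau)^2=C\mu\,\rho(|k-l|/\tau)^2.$$

Join it to the block of Proposition 5, with $\delta$ defined by $\delta^p/\tau=K\mu$. Then $\delta=a(K/\tau)^{1/p}\le a$ once $\tau\ge K$. The joint slacks are at least $(\gamma K-C)\mu\,\rho(|k-l|/\tau)^2$, with $C$ independent of $K$. Fix $K$ so that they are positive.

The joint cost is at most $C\mu N+o(1)$, so we may take $N=\lfloor c/\mu\rfloor$. Choose $\tau$ such that $c_1a/\tau=2\epsilon$, and apply Proposition 2. $\square$

Since $4/q<q/(q-1)$ for $1<q<2$, the primal proximal term strictly improves the exponent. As $q\to1$, the subproblems gain more and more derivatives. The exponent of the dual method then tends to infinity, while that of the primal-dual method stays below $4$. This gives a quantitative reason for the preference expressed in [8] for the primal-dual method.

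## 4 Lower Bounds for General Kernels

We now allow any kernel satisfying K1-K2. Near a point $\bar w>0$, write

$$\psi(\bar w+u)=\psi(\bar w)+\beta_1u+\beta_2u^2+\chi(u),\qquad|\chi(u)|\le C|u|^3,\quad|\chi'(u)|\le Cu^2.\tag{11}$$

Here $\beta_1>0$. If $h$ is not quadratic, we can choose $\bar w$ with $\beta_2\ne0$. We will use this one nonzero coefficient to convert slow motion into faster motion.

### 4.1 A Travelling Wave

The key identity is (14) below. It says that the third order correlation of a certain wave is a multiple of the derivative of a positive definite function under dilation.

**Proposition 6** *There are curves $\zeta:\Re\to\ell^2(\mathbb Z)$ and $\xi:\Re\to\mathcal H$, where $\mathcal H$ is a Hilbert space, and even Schwartz functions $Q$ and $R$, such that for all $\theta$ and $\ell$,*

$$\langle\zeta(\theta),\zeta(\theta+\ell)\rangle=Q(\ell),\qquad\langle\xi(\theta),\xi(\theta+\ell)\rangle=R(\ell),\tag{12}$$

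$$c\rho(\ell)^2\le R(0)-R(\ell)\le C\rho(\ell)^2,\tag{13}$$

$$\langle\zeta(\theta)^2,\zeta'(\theta+\ell)\rangle=-\tfrac12\ell R'(\ell).\tag{14}$$

*Both curves and all their derivatives are bounded. The components of $\zeta(\theta)$ sum to zero, and $\|\zeta'(\theta)\|_\infty\ge c$.*

**Proof.** Take a smooth $\varphi\ge0$ with compact support in $(0,2)$, positive at $1/2$ and $1$. Put

$$W(u)=\int\varphi(\omega)\sin(\omega u)\,d\omega,\qquad\zeta_i(\theta)=W(\theta-i).$$

A product of at most three translates of $W$ or $W'$ has frequencies in $(-6,6)$, so (7) applies to it with $\nu=1$. This gives the first identity in (12) and the zero sum. It also shows that $\|\zeta'(\theta)\|$ is a positive constant. The continuous periodic function $\|\zeta'(\theta)\|_\infty$ is therefore bounded away from zero.

Let $\Pi(a,b)=\varphi(a)\varphi(b)\varphi(a+b)$. Three nonzero frequencies with sum zero are, up to order, of the form $\pm(a,b,-a-b)$ with $a,b>0$. Fourier inversion thus gives

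$$\int W(u)^2W(u+\ell)\,du=\frac\pi2\iint\Pi(a,b)\left[\sin a\ell+\sin b\ell-\sin(a+b)\ell\right]da\,db.$$

Differentiate in $\ell$ and use the symmetry of $\Pi$. The left-hand side of (14) is then

$$\pi\iint a\,\Pi(a,b)\left[\cos a\ell-\cos(a+b)\ell\right]da\,db=\frac\ell2\int J(\omega)\sin(\omega\ell)\,d\omega,$$

where

$$J(\omega)=2\pi\int_0^\omega\int_\omega^\infty a\,\Pi(a,v-a)\,dv\,da.$$

The function $J$ is smooth and nonnegative, has compact support in $(0,2)$, and is positive at $3/4$. Define

$$R(\ell)=\int\frac{J(\omega)}\omega\cos(\omega\ell)\,d\omega.$$

Then (14) holds. So does (13), because $R''(0)<0$, $R(\ell)<R(0)$ for $\ell\ne0$, and $R$ vanishes at infinity. Finally, let $\xi(\theta)$ be the function $\omega\mapsto(\cos\omega\theta,\sin\omega\theta)$ in $L^2(J(\omega)\,d\omega/\omega;\Re^2)$. $\square$

The *wave block* with base $\bar w$, amplitude $\alpha$ and frequency $\omega\in(0,1]$ is

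$$w^k=\bar w+\alpha\zeta(-\omega k),\qquad w^*=\bar w,$$

where $\bar w$ also denotes the constant vector. Below, $\ell R'(\ell)$ is read as $0$ at $\ell=\infty$.

**Proposition 7** *For sufficiently small $|\alpha|$, the wave block has cost at most $C\alpha^2$. With $\ell=\omega|k-l|$, its slacks satisfy*

$$m_{kl}\ge\beta_2\alpha^3\omega\,\ell R'(\ell)-e\,\rho(\ell)^2,\qquad e=C_0(\beta_1+\omega^2)\alpha^2\omega^2+C\left(|\alpha|^3\omega^2+\alpha^4\omega\right).\tag{15}$$

*The constant $C$ may depend on $\bar w$, but $C_0$ does not.*

**Proof.** The cost bound follows from (2). Let $\Delta$ denote the difference between the values at $k$ and $l$, and expand $\psi$ by (11).

By (12) and (6), the linear term of $\psi$ and the proximal term contribute

$$-\frac{\beta_1}2\|\Delta x\|^2-\frac\sigma2\|\Delta(x^k-x^{k-1})\|^2\ge-C_0(\beta_1+\omega^2)\alpha^2\omega^2\rho(\ell)^2.$$

The curve $(\zeta(\theta+\omega)-\zeta(\theta))/\omega-\zeta'(\theta)$ and its derivative are $O(\omega)$. Hence the quadratic term contributes

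$$\beta_2\alpha^3\omega\left(\langle\Delta\zeta^2,\Delta\zeta'\rangle+O(\omega\rho(\ell)^2)\right),$$

and $\langle\Delta\zeta^2,\Delta\zeta'\rangle=\ell R'(\ell)$ by (14). By (5), the remainder $\chi$ contributes $O(\alpha^4\omega\rho(\ell)^2)$.

For $l=*$, the same calculation applies with all curves set to zero at $l$. $\square$

### 4.2 Kernels That Attain the Classical Complexity

Summing (15) over a geometric sequence of frequencies makes its main terms telescope. In this way, the slack of one slowly decaying coordinate can pay for a much faster wave, placed where $\psi'$ is small.

**Theorem 3** *Let $h$ satisfy K1-K2, and let $\sigma\in\{0,1\}$. If $h''$ is bounded, then $\mathcal N_\sigma(\epsilon)=O(\epsilon^{-2})$. Otherwise, $\epsilon^2\mathcal N_\sigma(\epsilon)\to\infty$ as $\epsilon\to0$. In particular, the second conclusion holds whenever the penalty term in (3) is differentiable.*

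**Proof.** If $h''$ is bounded, then $\psi'\ge c$. By (2) and (4), $d_k\ge cr_k^2$, and the first claim follows.

Now suppose $h''$ is unbounded, so that $\inf\psi'=0$. Fix $\bar w$ with $\beta_2\ne0$. We first construct, for all large $N$, a block of cost at most $1/2$ with

$$m_{kl}\ge\frac\gamma N\,\rho(\omega|k-l|)^2\tag{16}$$

for all pairs. Here $\gamma>0$ is constant and $\omega$ is of exact order $N^{-3/10}$.

Begin with the single coordinate $w^k=\bar w+b\exp(-k/N)$, $w^*=\bar w$. Fix $b>0$ small enough that its cost is at most $1/4$. We have $x^k=(\exp(1/N)-1)(w^k-\bar w)$, and $x^{k-1}-x^k$ is a fixed positive multiple of $x^k$. Consequently,

$$m_{kl}\ge\frac cN\left(\frac{k-l}N\right)^2\quad(k,l\ne*),\qquad m_{k*}\ge\frac cN.\tag{17}$$

Let $\eta$ and $\mu$ be small positive constants, to be fixed in that order. Put $\omega_j=\exp(j\eta)/N$, let $j_0$ be the first index with $\omega_{j_0}\ge N^{-3/10}$, and set $\omega=\omega_{j_0}$. For $j=1,\ldots,j_0$, add the wave block with base $\bar w$, frequency $\omega_j$, and amplitude given by

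$$\beta_2\alpha_j^3\omega_j=-\mu\eta/N.$$

Write $g(\ell)=-\ell R'(\ell)$ and $d=|k-l|$. For $k,l\ne*$, the main terms in (15) add up to $(\mu/N)\sum_j\eta\,g(\omega_jd)$. The sum is a Riemann sum, in the variable $\log u$, for

$$\int_{1/N}^\omega g(ud)\,\frac{du}u=R(d/N)-R(\omega d).$$

Its error is at most $\eta\int_0^{\omega d}|g'|\le C\eta\,\rho(\omega d)^2$, since $g'(0)=0$. By (13), we can fix $\eta$ so that the main terms total at least

$$\frac\mu N\left(c\,\rho(\omega d)^2-C(d/N)^2\right).\tag{18}$$

For $l=*$, the main terms vanish.

The numbers $|\alpha_j|$ decrease geometrically from $O(\mu^{1/3})$, so the wave blocks cost $O(\mu^{2/3})$ in total. Moreover,

$$\sum_j\alpha_j^4\omega_j\le C\mu^{4/3}/N,\qquad\sum_j\alpha_j^2\omega_j^2\le CN^{-2/3}\omega^{4/3}=o(1/N).$$

Since $\rho(\omega_jd)\le\rho(\omega d)$, their error terms in (15) total at most $(C\mu^{4/3}+o(1))\rho(\omega d)^2/N$.

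For small fixed $\mu$ and large $N$, (17) absorbs the negative part of (18). The positive part of (18) dominates the errors when $l\ne*$, and (17) dominates them when $l=*$. This proves (16), with total cost at most $1/2$.

Now let $K>0$ be arbitrary, and choose $\hat w>0$ with $2C_0K^2\psi'(\hat w)<\gamma$. Add two wave blocks with base $\hat w$, frequency $\omega$, and amplitudes $\pm\alpha$, where $\alpha=KN^{-1/2}/\omega$. Their main terms cancel, and their cost tends to zero. Since $\alpha=O(N^{-1/5})$, we have $\alpha^4\omega=O(N^{-11/10})$, and each has

$$e=\left(C_0K^2\psi'(\hat w)+o(1)\right)/N.$$

By (16), all joint slacks are positive for large $N$.

The two blocks have opposite vectors $x^k$, and $\|\zeta'\|_\infty\ge c$. For large $N$, every $x^k$ therefore has a component at most $-c_0KN^{-1/2}$, where $c_0$ is independent of $K$. Proposition 2 gives

$$\liminf_{\epsilon\to0}\epsilon^2\mathcal N_\sigma(\epsilon)\ge c_0^2K^2,$$

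and $K$ was arbitrary. $\square$

### 4.3 The Last Iterate

Proposition 4 limits how many iterations can have a large residual, but not how late they can occur. To postpone them, we move along the curve $\xi$ at increasing speed. This acceleration creates negative slack proportional to $\ell R'(\ell)$. By (14), a small accompanying wave cancels it to leading order. A slow decay in amplitude absorbs the remaining errors, at a total cost that is independent of $N$.

**Theorem 4** *Let $h$ satisfy K1-K2, and let $\sigma\in\{0,1\}$. If $h$ is quadratic, every run satisfies $r_k\le C\sqrt{E/k}$. Otherwise, for every $E_0>0$ there is an $\epsilon_0>0$ such that, for every $N$, some run has $E\le E_0$ and $r_N\ge\epsilon_0$.*

**Proof.** For quadratic $h$, (3) is the proximal point algorithm in a Hilbert norm. Its step lengths, and hence the $d_k$, are nonincreasing [2]. The first claim follows from (4).

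Otherwise, fix $\bar w$ with $\beta_2\ne0$. For a small constant $A_0>0$ and $\theta\ge2$, define

$$A(\theta)=A_0(1-\theta^{-1/6}),\qquad\alpha(\theta)^3=-\frac{2\beta_1A(\theta)^2}{\beta_2\theta},\qquad S=A\xi,\qquad Z=\alpha\zeta.\tag{19}$$

For a large constant $\Theta$, independent of $N$, set

$$\theta_k=\left(\Theta^3+3(N-k)\right)^{1/3},\qquad k=-1,\ldots,N.$$

We join two blocks, both with $w^*=\bar w$. The first is $w^k=\bar w+Z(\theta_k)$. For the second, express the finitely many vectors $S(\theta_k)$ in an orthonormal basis of their span, and take $L$ copies of

$$w^k=\bar w+L^{-1/2}S(\theta_k).$$

By (2), we can fix $A_0$ so that all components lie in the neighborhood where (11) holds and the joint cost is at most $E_0$. This choice does not depend on $N$, $\Theta$ or $L$.

As $L\to\infty$, the slacks of the second block converge to those computed from $S(\theta_k)$ with $\psi$ replaced by $u\mapsto\beta_1u$. There are finitely many slacks. It therefore suffices to prove that the joint limiting slacks, again denoted $m_{kl}$, are positive.

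*Reduction to three terms.* Take $l<k$, and write

$$\theta=\theta_k,\qquad\tilde\theta=\theta_l,\qquad\ell=\tilde\theta-\theta>0,\qquad\kappa=(\theta/\tilde\theta)^2,\qquad\rho=\rho(\ell).$$

A tilde denotes evaluation at $\tilde\theta$. For curves $G$ and $H$, put

$$T[G,H]=\langle G-\tilde G,H-\kappa\tilde H\rangle.$$

Say that a curve has *order* $b\ge0$ if it and its derivative are $O(\theta^{-b})$. If $G$ and $H$ have orders $b$ and $b'$, then (5), applied to $G$ and $\theta^{-2}H$, gives

$$T[G,H]=O(\theta^{-b-b'}\rho^2).\tag{20}$$

We have $\theta_{k-1}=(\theta^3+3)^{1/3}$. For $G=S$ or $Z$, Taylor's formula shows that the curve

$$G\left((\theta^3+3)^{1/3}\right)-G(\theta)-\theta^{-2}G'(\theta)$$

has order $4$. In particular, $x^k$ and $x^k-x^{k-1}$ are values of curves of order $2$. Discarding the proximal term and replacing $x^k$ by $\theta^{-2}G'$ thus changes $m_{kl}$ by $O(\theta^{-4}\rho^2)$. Also, $\chi(Z)$ has order $1$ and $Z'$ has order $1/3$. It follows that

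$$\theta^2m_{kl}=\beta_1T[S,S']+\beta_1T[Z,Z']+\beta_2T[Z^2,Z']+O(\theta^{-4/3}\rho^2).\tag{21}$$

The curve $\alpha'\zeta$ has order $4/3$. By (20), we may replace $Z'$ by $\alpha\zeta'$ in (21).

*Cancellation.* From (12) and (14), we obtain the exact formulas

$$\begin{aligned}
T[S,A\xi']&=(1-\kappa)A\tilde A\,R'(\ell),\\
T[Z,\alpha\zeta']&=(1-\kappa)\alpha\tilde\alpha\,Q'(\ell),\\
T[Z^2,\alpha\zeta']&=\tfrac12\left(\kappa\alpha^2\tilde\alpha+\alpha\tilde\alpha^2\right)\ell R'(\ell).
\end{aligned}$$

For all $\ell>0$, we have

$$0\le1-\kappa\le\frac{2\ell}\theta,\qquad\left|1-\kappa-\frac{2\ell}\theta\right|\le\frac{3\ell^2}{\theta^2},\qquad|\tilde A-A|\le\frac{C\ell}\theta,\qquad|\tilde\alpha-\alpha|\le\frac{C\ell}{\theta^{4/3}}.$$

Furthermore, $|\alpha|,|\tilde\alpha|\le C\theta^{-1/3}$. Since $Q$ and $R$ are even Schwartz functions, $\ell|Q'(\ell)|$ and $\ell^2|R'(\ell)|$ are $O(\rho^2)$. The three expressions are therefore, respectively,

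$$\frac{2A^2}\theta\,\ell R'(\ell)+O(\theta^{-2}\rho^2),\qquad O(\theta^{-5/3}\rho^2),\qquad\alpha^3\ell R'(\ell)+O(\theta^{-2}\rho^2).$$

By (19), their leading terms cancel in (21). We are left with

$$\theta^2m_{kl}=\beta_1T[S,A'\xi]+O(\theta^{-4/3}\rho^2).$$

*Positivity.* Let $a=\tilde A/A\ge1$ and $b=\kappa\tilde A'/A'=(\theta/\tilde\theta)^{19/6}$. By (12),

$$T[S,A'\xi]=AA'\left[(a+b)(R(0)-R(\ell))-(a-1)(1-b)R(0)\right].$$

Here $0\le a-1\le C\theta^{-1/6}\rho$ and $0\le1-b\le C\rho$, while $AA'$ lies between two positive multiples of $\theta^{-7/6}$. Using (13), we conclude that

$$\theta^2m_{kl}\ge\left(c\theta^{-7/6}-C\theta^{-4/3}\right)\rho^2.$$

For $l=*$, (21) holds with $\rho=1$ and every curve set to zero at $l$. Since $\langle\xi,\xi'\rangle=\langle\zeta,\zeta'\rangle=\langle\zeta^2,\zeta'\rangle=0$, it gives

$$\theta^2m_{k*}=\beta_1AA'R(0)+O(\theta^{-4/3}).$$

None of the constants depends on $N$ or $\Theta$, and $\theta\ge\Theta$. Hence all slacks are positive once $\Theta$ is large.

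*The final residual.* In the first block,

$$x^N=Z\left((\Theta^3+3)^{1/3}\right)-Z(\Theta)=\Theta^{-2}\alpha(\Theta)\zeta'(\Theta)+O(\Theta^{-10/3}).$$

This vector does not depend on $N$. It is nonzero for large $\Theta$, and its components sum to zero. Some component therefore equals $-\epsilon_0<0$. Proposition 2 completes the proof. $\square$

## 5 Scope of the Results

The examples allow a direct comparison with the classical methods. In each of them, $\psi'$ is bounded by a constant between $w_i^0$ and $w_i^*$, so

$$\sigma\|x^*-x^0\|^2+\|\lambda^*-\lambda^0\|^2\le CE.$$

Started from the same point $(x^0,\lambda^0)$ on the same problem, the classical method thus has $r_k\le Ck^{-1/2}$ at every iteration.

The dimensions of the examples grow with $N$, and we have not controlled their Lipschitz constants or moduli of strong monotonicity. They are consistent with convergence on every fixed problem, as proved in [8]. The lower bounds also hold for the Euclidean norm of the residual, whereas our upper bounds are for the maximum norm. We make no claim about averaged iterates, penalties that tend to infinity, or the work spent inside a subproblem.

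Two questions remain open: the exact exponents in a fixed dimension, and whether the primal-dual lower bounds can be attained by affine $F$.
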